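# The Order of Moves in the Flip Schelling Process on Random Geometric and Erdős–Rényi Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Flip Schelling Process (FSP), agents on a graph start with independent, uniformly random types. Each agent adopts the majority type of its neighborhood, once, and at the same moment as all others. For average degree $2\le\delta=o(\sqrt n)$, Bläsius, Friedrich, Krejca and Molitor showed that the expected fraction of monochrome edges is $1/2+\Omega(1)$ on random geometric graphs but $1/2+o(1)$ on Erdős–Rényi graphs. We study how far this extends when every agent still moves once, but according to a schedule chosen without knowledge of the types. We assume $\delta\to\infty$ and $\delta=o(n)$.

(1) On random geometric graphs, a planner who knows the positions and may let $\omega(n/\sqrt\delta)$ agents move early can obtain any limiting expected fraction in $[1/2,1]$. In particular, the planner can prevent segregation. With $o(n/\sqrt\delta)$ early movers, the expected fraction changes only by $o(1)$.

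(2) If the schedule ignores the graph and its phases do not grow in size, then random geometric graphs always reach $1/2+\Omega(1)$. This includes moving one by one.

(3) On Erdős–Rényi graphs with $\delta=o(n^{2/3})$, there is a sharp threshold at $\delta=c^*\ln^2 n$, where $c^*\approx0.472$ is explicit. Below it, every schedule that ignores the graph yields $1/2+o(1)$. Above it, moving one by one yields a larger limit, which we determine and which no such schedule exceeds.

## 1 Introduction

Schelling [15] explained residential segregation as the combined effect of many local decisions. Bläsius, Friedrich, Krejca and Molitor [3] asked what the topology of the city contributes to this effect. In their *Flip Schelling Process* (FSP), each vertex of a graph hosts an agent with one of two random types, and all agents switch simultaneously to the predominant type among their neighbors. An edge is *monochrome* if its endpoints then agree. For expected average degree $2\le\delta=o(\sqrt n)$, they prove that the expected fraction of monochrome edges is bounded away from $1/2$ on random geometric graphs and is $1/2+o(1)$ on Erdős–Rényi graphs. They attribute the difference to the cluster structure of geometric graphs.

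Both proofs need every agent to see independent types. This fails as soon as some agents move before others. We keep the graphs, the initial distribution and the rule that everybody moves exactly once, and we vary only the timing.

Most related work lets agents move repeatedly. For simultaneous rounds on Erdős–Rényi graphs, Benjamini et al. [2] conjectured near-unanimity whenever $\delta\to\infty$. After progress in [5, 7], Goel and Sah [9] proved unanimity for $\delta\ge n^{\varepsilon}$. For asynchronous moves, Gheissari, Newman and Stein [8] treat constant edge probability. Mohan and Prałat [12] treat sparse graphs, with agents that have biased beliefs and are invisible until they first move. Holden and Sheffield [11] derive a scaling limit for asynchronous Schelling dynamics on lattices with large neighborhoods.

The order of moves has also been studied as a means of control. Chierichetti, Kleinberg and Panconesi [6] schedule one-time decisions in a model where undecided agents have no influence. Bredereck and Elkind [4] choose the order of majority updates with knowledge of the opinions. To our knowledge, the one-shot process from unbiased types has not been analyzed under general schedules on either graph model.

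We first construct an example that limits the result of [3] on geometric graphs. A planner who knows where the agents live, but never learns a type, selects a vanishing fraction of them to move early. All other agents then perform the usual FSP. The expected fraction of monochrome edges drops to $1/2+o(1)$, and no schedule on any graph gets below $1/2$. The required number of early movers has threshold $n/\sqrt\delta$, cf. Theorem 4.

We then consider *blind* schedules, which do not depend on the graph. If the phases have non-increasing sizes, geometry still forces segregation, cf. Theorem 8. This covers the whole range from simultaneous to fully sequential moves with one constant.

For Erdős–Rényi graphs, we find exactly how far the bound $1/2+o(1)$ extends to all blind schedules. It holds up to $\delta=c^*\ln^2n$ and fails beyond, cf. Theorem 11. Here the surplus of monochrome edges arises because the initial majority takes over. The constant $c^*$ reflects an *echo*: an agent that has not yet moved has already pulled its earlier neighbors toward its own type, which slows the takeover. This is analogous to the Onsager reaction term in spin glasses [16].

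Overall, the topology alone does not decide the outcome. For $\ln^2n\ll\delta\ll\sqrt n$, a vanishing fraction of early movers reverses the dichotomy of [3], cf. Corollary 15. We leave open blind schedules with growing phases on geometric graphs, and graph-dependent schedules on Erdős–Rényi graphs.

## 2 Model and Preliminaries

All graphs have vertex set $[n]$ and edge set $E$. The random geometric graph $\mathcal G(n,r)$ places the vertices independently and uniformly on the two-dimensional unit torus and joins those at distance at most $r$. Its edge probability is $p=\pi r^2$. The Erdős–Rényi graph $\mathcal G(n,p)$ contains each edge independently with probability $p$. In both cases $\delta=(n-1)p$.

**Throughout, $\delta\to\infty$ and $\delta=o(n)$.** We write w.h.p. for "with probability $1-o(1)$". We denote the standard normal density by $\varphi$ and set $\operatorname{sgn}0=0$.

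Agent $v$ has an initial type $x_v$ and a tie-breaking coin $\chi_v$. These are independent and uniform in $\{-1,+1\}$. A *schedule* is an ordered partition of $[n]$ into *phases*. The agents of a phase simultaneously adopt the majority of the current types in their neighborhoods. Thus the final type of $v$ is
$$y_v=\operatorname{sgn}(D_v+\chi_v/2),$$
where $D_v$ is the sum of $y_u$ over the neighbors $u$ in earlier phases plus the sum of $x_u$ over all other neighbors. In the terminology of [3], $|D_v|$ is the *decisiveness* of the neighborhood.

A schedule may depend on the graph and on the positions of the vertices, but never on types or coins. It is *blind* if it is fixed before the graph is drawn. Agents outside the last phase are *early movers*. The FSP is the schedule with one phase. The *sequential* schedule is the blind schedule with $n$ phases.

For a blind schedule, we number the agents in the order of their phases. The *boundaries* $0=k_0<k_1<\dots<k_J=n$ are such that phase $j$ consists of the agents $k_j+1,\dots,k_{j+1}$.

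Let $\mathrm{Mono}$ be the final fraction of monochrome edges, with $\mathrm{Mono}=1/2$ if $E=\emptyset$. In both models the edges are pairwise independent, so $|E|$ has mean $n\delta/2$ and variance at most $n\delta/2$. Hence
$$\mathrm E[\mathrm{Mono}]=\frac12+\frac1{n\delta}\,\mathrm E\Big[\sum_{\{u,v\}\in E}y_uy_v\Big]+o(1).\tag{1}$$

### 2.1 Technical Lemmas

**Lemma 1.** *Fix a graph and a schedule. Every $y_v$ is an increasing, odd function of $(x,\chi)$, and any two such functions $f,g$ satisfy $\mathrm E[fg]\ge0$. In particular, $\mathrm E[y_uy_v]\ge0$, $\mathrm E[y_ux_v]\ge0$ and $\mathrm E[\mathrm{Mono}]\ge1/2$.*

*Proof.* The first claim follows by induction over the phases. Odd functions have mean zero. Increasing functions of independent variables have non-negative covariance by Harris' inequality [10]. ∎

**Lemma 2.** *Let $B$ be a sum of independent Bernoulli variables with success probabilities $p_i\le\varepsilon$, and let $a>0$. The total variation distance between $B$ and $\mathrm{Poi}(a)$ is at most $\varepsilon+|\sqrt{\mathrm E[B]}-\sqrt a|$.*

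*Proof.* Let $b=\mathrm E[B]$. Barbour and Hall [1, Theorem 1] bound the distance between $B$ and $\mathrm{Poi}(b)$ by $(1-e^{-b})b^{-1}\sum_ip_i^2\le\varepsilon$. The Hellinger affinity of $\mathrm{Poi}(a)$ and $\mathrm{Poi}(b)$ is $\eta=\exp(-(\sqrt a-\sqrt b)^2/2)$. Their distance is thus at most $\sqrt{1-\eta^2}\le|\sqrt a-\sqrt b|$. ∎

Let $W_z$ be the difference of independent Poisson variables with means $(\delta+z\sqrt\delta)/2$ and $(\delta-z\sqrt\delta)/2$. Define $\Gamma$ and $\Lambda$ by
$$\mathrm E[\operatorname{sgn}(W_z+\sigma)]=\Gamma(z)+\sigma\Lambda(z)/\sqrt\delta\qquad\text{for }\sigma=\pm1.$$

**Lemma 3.** *The function $\Gamma$ is odd. Uniformly for bounded $z$,*
$$\Gamma'(z)=2\varphi(z)+o(1),\qquad\Lambda(z)=2\varphi(z)+o(1),\qquad\mathrm E[\operatorname{sgn}W_z]=\Gamma(z)+o(1).$$

*Proof.* Oddness holds since $W_{-z}$ is distributed as $-W_z$. The characteristic function of $W_z$ is $\exp(\delta(\cos\theta-1)+\mathrm iz\sqrt\delta\sin\theta)$. Fourier inversion, the substitution $\theta=s/\sqrt\delta$ and dominated convergence give $\sqrt\delta\Pr[W_z=j]=\varphi(z)+o(1)$ for $|j|\le2$.

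The claim on $\Lambda$ follows from $\Lambda(z)/\sqrt\delta=\Pr[W_z=0]+\frac12\Pr[|W_z|=1]$. Next, $\Gamma(z)=\mathrm E[g(W_z)]$, where $g(\pm1)=\pm\frac12$ and $g=\operatorname{sgn}$ elsewhere. This gives the last claim. Differentiating with respect to the Poisson means yields
$$\Gamma'(z)=\tfrac12\sqrt\delta\;\mathrm E[g(W_z+1)-g(W_z-1)].$$
The numbers $g(j+1)-g(j-1)$ vanish for $|j|>2$ and sum to $4$, which gives the first claim. ∎

## 3 Early Movers in Random Geometric Graphs

The goal of this section is the following theorem.

**Theorem 4.** *Let $G\sim\mathcal G(n,r)$ and let $B=B(n)$.*

*(a) If $B=\omega(n/\sqrt\delta)$, then for every $f\in[1/2,1]$ there is a schedule, depending only on the positions, with at most $B$ early movers and $\mathrm E[\mathrm{Mono}]=f+o(1)$.*

*(b) If $B=o(n/\sqrt\delta)$, then for every schedule with at most $B$ early movers, $\mathrm E[\mathrm{Mono}]$ differs by $o(1)$ from its value for the FSP.*

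The main case is $f=1/2$, for which we proceed in three steps. First, small groups of early movers can pass an unknown type along a row. Second, rows whose groups are spaced at almost the connection radius do not disturb each other, even if the rows are very close. They can therefore carry independent types. Third, if the group sizes grow geometrically from row to row, every remaining agent copies the highest row it sees. Two adjacent agents rarely have the same highest row.

### 3.1 Small Groups Pass On a Type

Assume $B=\omega(n/\sqrt\delta)$. Rescale the torus so that the connection radius is $1$. Its area is then $\Theta(n/\delta)$, which tends to infinity.

Fix an integer $q\ge10$. A *tile* is a translate of $[0,q^3]\times[0,q]$. We place tiles at mutual distance at least $3$ so that they cover a fraction $1-O(1/q)$ of the torus. Constants in $O(1/q)$ are absolute. All other asymptotics in this section are for fixed $q$.

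Let $s=\delta^{-1/8}$, and choose an integer $w$ with
$$w=\omega(\sqrt\delta),\qquad w\le\delta^{2/3},\qquad wn/\delta=o(B).$$

A *plan* is a finite set of *sites* in a tile, each with a phase number and a positive integer weight. It does not depend on $n$. The *group* of a site of weight $g$ consists of the $gw$ agents closest to it. If every group lies within distance $s$ of its site, the plan is *executed*: each group moves in the phase of its site. Otherwise the tile has no early movers. All remaining agents are *late* and move together in a last phase. With either of the two plans below in each tile, there are $O(wn/\delta)=o(B)$ early movers.

For a site $z$, let $X(z)$ be the sum of the initial types of the late agents within distance $1$ of $z$.

**Lemma 5.** *Fix a tile with a plan. W.h.p., the plan is executed, and every member $v$ of the group of every site $z$ satisfies the following.*

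*(i) If no neighbor of $v$ moves before $v$, then $y_v=\operatorname{sgn}X(z)$.*

*(ii) If the final types of the neighbors moving before $v$ have a sum of absolute value at least $w$, then $y_v$ is the sign of this sum.*

*Moreover, any given agent satisfies (ii) w.h.p. All of this remains true given the positions of two agents.*

*Proof.* By Chernoff bounds, w.h.p. each site has $\Theta(\delta^{3/4})$ agents within distance $s$, has $(1+o(1))\delta$ agents within distance $1$, and has $O(\delta^{7/8})$ agents at distance in $[1-s,1+s]$. Fix such positions. The plan is executed because $w\le\delta^{2/3}$.

Let $v$ belong to the group of $z$. The contribution of initial types to $D_v$ differs from $X(z)$ by a signed sum of $O(\delta^{7/8})$ initial types. These come from the annulus and from the $O(w)$ early movers of the tile. By Hoeffding's inequality and a union bound, w.h.p. this difference is at most $\delta^{0.45}$ in absolute value for all early movers of the tile. By the central limit theorem, w.h.p. all sites satisfy $\delta^{0.45}<|X(z)|<w/2$. This proves (i) and (ii).

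For an arbitrary given agent, the contribution of initial types has second moment at most $\delta+1=o(w^2)$. Chebyshev's inequality gives (ii). ∎

### 3.2 Heavy Rows Overrule Light Rows

**Lemma 6.** *There is a plan with the following property. Given that $\{u,v\}$ is an edge and that $u$ lies in a tile with this plan, the expectation of $y_uy_v$ is $O(1/q)+o(1)$.*

*Proof.* Let $\ell=1-1/(4q^2)$. The sites are
$$z_{c,i}=(c\ell,\ i/q)\qquad\text{for integers }1\le i\le q^2\text{ and }3i\le c\le q^3 .$$
Site $z_{c,i}$ lies in *column* $c$ and *row* $i$. It has phase number $c$ and weight $10^i$.

**The rows carry independent types.** Consecutive sites of a row have distance $\ell<1$. Any other two sites in different columns have distance at least $\min\{2\ell,\sqrt{\ell^2+q^{-2}}\}>1$. Sites in the same column move simultaneously. Since $s\to0$, the neighbors moving before a member of the group of $z_{c,i}$ are exactly the group of $z_{c-1,i}$ if $c>3i$. There are none if $c=3i$.

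By Lemma 5 and induction on $c$, w.h.p. every group in row $i$ unanimously takes the type
$$\xi_i=\operatorname{sgn}X(z_{3i,i}).$$
The sites $z_{3i,i}$ have mutual distance at least $3\ell>2$, so their unit disks are disjoint. Given all positions, the $\xi_i$ are therefore independent and have mean zero.

**Late agents copy the highest row they see.** Call $[3q^2+2,\ \ell q^3-2]\times[2,\ q-2]$ the *core* of the tile. With probability $1-O(1/q)$, both $u$ and $v$ lie in the core. For a point $(a,b)$ of the core, the highest row with a site within distance $1$ is
$$i(a,b)=\Big\lfloor q\Big(b+\sqrt{1-d(a)^2}\Big)\Big\rfloor,\tag{2}$$
where $d(a)\le1/2$ is the distance from $a$ to the nearest multiple of $\ell$.

Suppose $u$ lies in the core. W.h.p. it is late and has distance more than $s$ from all unit circles around sites. It then sees each group entirely or not at all. It sees at least one group of row $i=i(u)$, none of any higher row, and at most three of each lower row. So the types of its earlier neighbors, multiplied by $\xi_i$, sum to at least
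$$10^iw-3\sum_{j<i}10^jw\ \ge\ \tfrac23\cdot10^iw\ \ge\ w .$$
By Lemma 5, $y_u=\xi_{i(u)}$ w.h.p. The same holds for $v$.

**Neighbors copy different rows.** By (2), each level set of $i(\cdot)$ meets every vertical line in length at most $1/q$. It thus meets every unit disk in area at most $2/q$. Given the position of $u$, that of $v$ is uniform in the unit disk around $u$. Hence $i(u)=i(v)$ has probability $O(1/q)$. Otherwise $\xi_{i(u)}\xi_{i(v)}$ has conditional mean zero. ∎

**Lemma 7.** *There is also a plan for which the expectation in Lemma 6 is $1-O(1/q)-o(1)$.*

*Proof.* Take the points of $\frac12\mathbf Z^2$ in the tile as sites, all of weight $1$. Give them distinct phases along a snake, so that consecutive sites have distance $1/2$. By Lemma 5, w.h.p. the first group is unanimous. Every further group sees the whole previous group, so inductively all groups take the same type. Every late agent in the tile sees a whole group and thus takes this type w.h.p. Finally, $v$ lies in the tile with probability $1-O(1/q)$. ∎

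### 3.3 Proof of Theorem 4

**Many early movers.** Use the plan of Lemma 7 in a fraction $2f-1+o(1)$ of the tiles and that of Lemma 6 in the others. By (1), we get $\mathrm E[\mathrm{Mono}]=f+O(1/q)+o(1)$, with at most $B$ early movers for large $n$. Letting $q$ grow sufficiently slowly with $n$ proves (a).

**Few early movers.** Every set $U$ of agents satisfies
$$\sum_{u\in U}\deg(u)\le2\delta|U|+\sum_{u:\,\deg(u)>2\delta}\deg(u).\tag{3}$$
The last sum has expectation $o(n)$ by a Chernoff bound. Let $b_v$ be the number of early movers adjacent to $v$. By (3), $\mathrm E[\sum_vb_v]=o(n\sqrt\delta)$. So for fixed $\eta>0$, in expectation only $o(n)$ agents have $b_v>\eta\sqrt\delta$.

The initial types around a given agent sum to at most $2\eta\sqrt\delta$ in absolute value with probability $O(\eta)+o(1)$. An agent of the last phase with neither of these two properties ends with the same type as in the FSP. As $\eta$ is arbitrary, the two outcomes differ at $o(n)$ agents in expectation. By (3), these agents meet $o(n\delta)$ edges in expectation, and (1) proves (b). ∎

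## 4 Blind Schedules in Random Geometric Graphs

The construction above relies on the positions. We now prove a lower bound for schedules that do not use them.

**Theorem 8.** *There is an absolute constant $c>0$ such that the following holds for $G\sim\mathcal G(n,r)$ and large $n$. Every blind schedule whose phases have non-increasing sizes satisfies $\mathrm E[\mathrm{Mono}]\ge1/2+c$.*

We show that the first $\Theta(n/\sqrt\delta)$ agents, or the first phase if it is larger, build up a constant correlation per edge, and that later agents preserve it. The second part is modeled on the monotonicity of the payoff under fictitious play in games with identical interests [13].

For a boundary $k$ and any agent $v$, define
$$Y_k(v)=\sum_{u\sim v,\ u\le k}y_u,\qquad X_k(v)=\sum_{u\sim v,\ u>k}x_u,\qquad D_k(v)=Y_k(v)+X_k(v).$$
Let $b(v)$ be the largest boundary below $v$, so that $D_v=D_{b(v)}(v)$. The schedule is blind, so by symmetry $a_k=\mathrm E|D_k(v)|$ is the same for all $v>k$. We track
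$$e_k=\sum_{u\le k}\mathrm E[y_uY_k(u)]\qquad\text{and}\qquad R_k=e_k+2\sum_{v\le k}\mathrm E[y_vX_{b(v)}(v)].$$

By (1), it suffices to show $e_n=\Omega(n\delta)$. By Lemma 1, $e_k$ is non-negative and non-decreasing, and $R_k\ge e_k$. Edges inside a phase contribute non-negatively to $e_k$, and $y_vD_v=|D_v|$. Hence consecutive boundaries $k<k'$ satisfy
$$R_{k'}\ge R_k+2(k'-k)a_k.\tag{4}$$

### 4.1 Geometry Limits the Echo

The difference $R_k-e_k$ measures agreement with initial types that are later overwritten. The next lemma shows that it cannot dominate $R_k$ once $R_k\gg n$.

**Lemma 9.** *There is an absolute constant $C\ge1$ such that $R_k-e_k\le C\sqrt{nR_k}$ for all boundaries $k$.*

*Proof.* Partition the torus into congruent squares with side length in $[r/4,r/2]$. Each square $Q$ induces a clique. Let $S_Q$ be the sum of $y_v$ over the agents $v\le k$ in $Q$. By Lemma 1, $\sum_Q\mathrm E[S_Q^2]\le e_k+n$.

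Let $T_Q$ be the sum of $x_u$ over all agents within distance $r$ of $Q$. Each agent appears in at most $C_1$ of these sums, for an absolute constant $C_1\ge1$. Thus $\sum_Q\mathrm E[T_Q^2]\le C_1n$. Lemma 1 and the Cauchy–Schwarz inequality give
$$R_k-e_k\le2\sum_Q\mathrm E[S_QT_Q]\le2\sqrt{C_1n(e_k+n)}.$$
If $R_k\ge n$, this is at most $\sqrt{8C_1nR_k}$. Otherwise $R_k-e_k\le R_k\le\sqrt{nR_k}$. ∎

### 4.2 Waiting Agents See Decisive Neighborhoods

**Lemma 10.** *For large $n$, every boundary $k\le n/2$ satisfies $a_k\ge\sqrt\delta/2$. If also $k\ge n/\sqrt\delta$, then*
$$a_k\ge e_k/k-O(\delta^{-1/16}pk).$$

*Proof.* By Lemma 1, $a_k\ge\mathrm E[D_k(n)\operatorname{sgn}X_k(n)]\ge\mathrm E|X_k(n)|$. By the central limit theorem, this is at least $(1-o(1))\sqrt{\delta/\pi}\ge\sqrt\delta/2$.

For the second claim, Lemma 1 gives
$$e_k\le\sum_{u\le k}\mathrm E[y_uD_k(u)]\le\sum_{u\le k}\mathrm E|D_k(u)|.$$
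It remains to compare the agents $u\le k$ with the agents $v>k$, which we do by pairing nearby agents.

Let $s=\delta^{-1/8}$. Partition the torus into congruent squares with side length in $[sr/2,sr]$ and area $\mu=\Theta(s^2p)$. Since $pk\ge\sqrt\delta$, we have $(n-k)\mu\ge k\mu=\Omega(\delta^{1/4})$. For $u\le k<v$, let $I_{uv}$ indicate that $u$ and $v$ share a square, and put $\omega_{uv}=I_{uv}/(k(n-k)\mu)$.

For every agent $u$, $|Y_k(u)|$ is at most its number of neighbors in $[k]$, and $\mathrm E[X_k(u)^2]\le\delta$. So $D_k(u)$ has $L^2$-norm $O(pk)$. Moreover, $\sum_vI_{uv}\sim\mathrm{Bin}(n-k,\mu)$ and $\sum_uI_{uv}\sim\mathrm{Bin}(k,\mu)$ both have relative standard deviation $O(\delta^{-1/8})$. By Cauchy–Schwarz,
$$\sum_{u\le k<v}\mathrm E\big[\omega_{uv}|D_k(u)|\big]=\frac1k\sum_{u\le k}\mathrm E|D_k(u)|+O(\delta^{-1/8}pk),$$
$$\sum_{u\le k<v}\mathrm E\big[\omega_{uv}|D_k(v)|\big]=a_k+O(\delta^{-1/8}pk).$$

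Given $I_{uv}=1$, any other agent is adjacent to exactly one of $u$ and $v$ with probability $O(sp)$. Bounding the $Y$-part by its number of terms and the $X$-part by its standard deviation gives
$$\mathrm E\big[\,|D_k(u)-D_k(v)|\ \big|\ I_{uv}=1\big]=O\big(spk+\sqrt{s\delta}+1\big)=O(\delta^{-1/16}pk).$$
Since $\sum\mathrm E[\omega_{uv}]=1$, the two weighted sums differ by at most this amount. ∎

### 4.3 Proof of Theorem 8

We use the potential
$$g_j=\frac{\sqrt{R_{k_j}}-C\sqrt n}{k_j\sqrt{\delta/n}}.$$

**The first agents create correlation.** Let $k=k_{j^*}$ be the first boundary that is at least $4C^2n/\sqrt\delta$. By (4) and Lemma 10, $R_k\ge k\sqrt\delta\ge4C^2n$.

If $j^*\ge2$, then $k\le2k_{j^*-1}\le8C^2n/\sqrt\delta$, because the phases do not grow. Hence $R_k\ge k^2\delta/(8C^2n)$. If $j^*=1$, then $R_k-e_k=2ka_0\ge k\sqrt\delta$, and Lemma 9 gives $R_k\ge k^2\delta/(C^2n)$. Since $C\sqrt n\le\sqrt{R_k}/2$, both cases yield $g_{j^*}\ge1/(6C)$.

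**Later agents preserve it.** We show by induction that $g_j\ge1/(60C)$ from $j^*$ up to and including the first boundary above $n/2$. Assume this for some $j$ with $k=k_j\le n/2$. Write
$$\theta_j=(k_{j+1}-k_j)/k_j,\qquad\beta=C\sqrt n,\qquad d=\sqrt{R_k}-\beta.$$
As the phases do not grow, $\theta_j\le1/j$.

Lemma 9 states that $e_k\ge d(\beta+d)$, and the induction hypothesis gives $pk^2=O(d^2)$. By (4) and Lemma 10, there is a $\theta'=\theta_j(1-O(\delta^{-1/16}))$ in $[0,\theta_j]$ with
$$R_{k_{j+1}}\ \ge\ (\beta+d)^2+2\theta'd(\beta+d)\ \ge\ \big(\beta+d\sqrt{1+2\theta'}\big)^2.$$
The last step uses $\sqrt{1+2\theta'}\le1+\theta'$. Therefore
$$\ln\frac{g_{j+1}}{g_j}\ \ge\ \tfrac12\ln(1+2\theta')-\ln(1+\theta_j)\ \ge\ -\theta_j^2-O(\delta^{-1/16}\theta_j).$$

Summing over $i\ge j^*$, we have $\sum\theta_i^2\le\pi^2/6$ and $\sum\theta_i\le2\sum\ln(1+\theta_i)\le\ln\delta$. So $g_{j+1}\ge g_{j^*}e^{-\pi^2/6-o(1)}\ge1/(60C)$, which completes the induction.

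**Conclusion.** At the first boundary $k>n/2$, we obtain $R_k=\Omega(n\delta)$. By Lemma 9, $e_n\ge e_k=(1-o(1))R_k=\Omega(n\delta)$, with an absolute constant. ∎

## 5 Erdős–Rényi Graphs

In this section, $G\sim\mathcal G(n,p)$ with $\delta=o(n^{2/3})$, and all schedules are blind. Let $H$ solve $H'=2\varphi(H)$ with $H(0)=0$, that is,
$$\int_0^{H(t)}e^{s^2/2}\,\mathrm ds=t\sqrt{2/\pi}.$$
Then $H(1)\approx0.728$. We set $c^*=1/(4H(1)^2)\approx0.472$. For finite $c\ge0$, let $t_c$ be the largest $t\in[0,1]$ with $\sqrt c\,H(t)\le1/2$, and let $t_\infty=0$. Note that $t_c<1$ if and only if $c>c^*$.

**Theorem 11.** *Let $\delta=o(n^{2/3})$ and $\delta/\ln^2n\to c\in[0,\infty]$. On $\mathcal G(n,p)$, every blind schedule satisfies*
$$\mathrm{Mono}\le\frac12+\frac{(1-t_c)^2}2+o(1)$$
*w.h.p. and in expectation. For the sequential schedule, equality holds.*

We derive this from a criterion for individual phases. Let $\alpha_j=(k_{j+1}-k_j)/n$. Define the *echo* $H_j$ and the *amplification* $A_j$ of phase $j$ by
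$$H_0=0,\qquad H_{j+1}=H_j+2\alpha_j\varphi(H_j),\qquad A_j=\sqrt\delta\prod_{i<j}\big(1+2\alpha_i\varphi(H_i)\sqrt\delta\big).$$

**Theorem 12.** *Let $\delta=o(n^{2/3})$, fix $\zeta>0$, and consider a blind schedule on $\mathcal G(n,p)$. W.h.p., the following holds.*

*(a) The final types of the agents in phases with $A_j\le n^{1/2-\zeta}$ sum to $o(n)$.*

*(b) All but $o(n)$ agents in phases with $A_j\ge n^{1/2+\zeta}$ take the type of the initial majority.*

It is well known that a round of majority dynamics multiplies a small lead by order $\sqrt\delta$; see [9]. The idea of revealing only the degrees into each type class appears in [9, 14]. Because every agent moves only once, we can use it to follow up to $n$ phases with two numbers.

### 5.1 Two Numbers Describe the Process

Fix a small $\beta>0$. We reveal the agents one by one, for steps $k\le n'=\lfloor(1-\beta)n\rfloor$. Implied constants may depend on $\beta$. At step $k$, the agents above $k$ are *waiting*. Let $\mathcal F_k$ be generated by

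- the initial types and coins of the agents in $[k]$, and the edges among them,
- the numbers $N_k^\sigma$ of waiting agents of initial type $\sigma=\pm1$, and
- the numbers $d_k^\sigma(u)$ of waiting neighbors of initial type $\sigma$, for all $u\le k$.

This is a filtration, and $\mathcal F_k$ determines $y_1,\dots,y_k$. Given $\mathcal F_k$, agent $v=k+1$ has initial type $\tau$ with probability $N_k^\tau/(n-k)$. Given also all initial types, the potential edges at $v$ are independent. The edge to $u\le k$ has probability $d_k^\tau(u)/N_k^\tau$, and each edge to a waiting agent has probability $p$.

The two numbers are
$$f^\sigma(k)=\frac1{\sqrt\delta}\Big(\sum_{u\le k}y_u\frac{d_k^\sigma(u)}{N_k^\sigma}+p\,(N_k^+-N_k^-)\Big),\qquad\sigma=\pm1.$$
Let $b$ be the largest boundary that is at most $k$. Define $\hat f^\sigma(k)$ in the same way, but with $x_u$ in place of $y_u$ for $b<u\le k$. Then $\hat f^\sigma(b)=f^\sigma(b)$. Given $\mathcal F_k$ and $x_v=\tau$, the mean of $D_v$ is $\sqrt\delta\,\hat f^\tau(k)-p\tau$.

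Let $L^\sigma=d_{k+1}^\sigma(v)$. Let $P$ be the sum of $y_u$ over the neighbors $u\le k$ of $v$, and let $\bar P=\mathrm E[P\mid\mathcal F_k,\tau]$. Directly from the definition,
$$\sqrt\delta\,\big(f^\sigma(k+1)-f^\sigma(k)\big)=\frac{y_vL^\sigma+\mathbf 1\{\sigma=\tau\}(\bar P-P)}{N_{k+1}^\sigma}-p\tau.\tag{5}$$

Put $\varepsilon=\sqrt{(\ln n)/n}+\delta/n$. Our assumption on $\delta$ gives $\varepsilon\sqrt\delta=o(1)$. Call step $k$ *regular* if, with suitable fixed constants, for both $\sigma$ and all $u\le k$,
$$N_k^+-N_k^-=O(\varepsilon n),\qquad d_k^\sigma(u)=O(\varepsilon n),\qquad\sum_{u\le k}\frac{d_k^\sigma(u)}{N_k^\sigma}=pk+O(\varepsilon\sqrt\delta),\tag{6}$$
and moreover $|\hat f^\sigma(k)-f^\sigma(b)|\le\varepsilon$. Note that (6) implies $N_k^\sigma=\Theta(n)$.

**Lemma 13.** *W.h.p., all steps $k\le n'$ are regular.*

*Proof.* Given the initial types, $\sum_ud_k^\sigma(u)\sim\mathrm{Bin}(kN_k^\sigma,p)$. All of (6) thus follows from Chernoff bounds and a union bound.

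If $k+1$ is not a boundary, then (5) holds for $\hat f^\sigma$, with $y_v$ replaced by $\tau$ and with $P$ formed from the types that $v$ sees. As $L^\sigma$ has conditional mean $pN_{k+1}^\sigma$, this increment has conditional mean zero. Under (6), both $L^\sigma$ and $P$ have conditional variance $O(\delta)$. So the increment of $\hat f^\sigma$ has conditional variance $O(n^{-2})$.

Sum these increments over all such $k$, stopping when (6) first fails. By Doob's inequality, the resulting martingale w.h.p. stays within $\varepsilon/2$ of zero. The quantity $\hat f^\sigma(k)-f^\sigma(b)$ is a difference of two of its values. ∎

**Lemma 14.** *Let step $k<n'$ be regular, let $v=k+1$, and let $\Delta^\sigma=f^\sigma(k+1)-f^\sigma(k)$. Given $\mathcal F_k$, the following holds for large $n$.*

*(i) $\mathrm E[(\Delta^\sigma)^2]=O(\delta/n^2)$.*

*(ii) If $|\hat f^+(k)|$ and $|\hat f^-(k)|$ are bounded by a constant, then $\mathrm E[y_v]=\frac12\sum_\tau\Gamma(\hat f^\tau(k))+o(1)$ and*
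$$\mathrm E[\Delta^\sigma]=\frac1{2n}\sum_{\tau=\pm1}\Big(\sqrt\delta\,\Gamma(\hat f^\tau(k))+\sigma\Lambda(\hat f^\tau(k))\Big)+O\Big(\frac{\varepsilon\sqrt\delta}n\Big).$$

*(iii) If $\hat f^+(k),\hat f^-(k)\ge K$ for a constant $K\ge3$, then $\Pr[y_v=-1]\le2/K^2$ and $\mathrm E[\Delta^\sigma]\ge0$.*

*Proof.* Claim (i) follows from (5), since $\mathrm E[(L^\sigma)^2]=O(\delta^2)$ and $P$ has conditional variance $O(\delta)$.

Condition on all initial types, with $x_v=\tau$. Let $w>v$ be an agent of initial type $\sigma$. By (5) and symmetry among such agents,
$$\sqrt\delta\;\mathrm E[\Delta^\sigma\mid\tau]=p\,\big(\mathrm E[y_v\mid\tau,\ v\sim w]-\tau\big).\tag{7}$$
By (6), each value of $\tau$ has probability $1/2+O(\varepsilon)$. So the term $-\tau$ averages to $O(\varepsilon)$.

For (ii), write $D_v=B^+-B^-$, where $B^\pm$ counts the neighbors that $v$ sees with type $\pm1$. These are independent sums of independent Bernoulli variables. By (6), the success probabilities are $O(\varepsilon)$, and
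$$\mathrm E[B^\pm]=(\delta\pm z\sqrt\delta)/2+O(\varepsilon\sqrt\delta),\qquad\text{where }z=\hat f^\tau(k).$$
By Lemma 2, $D_v$ is within total variation distance $O(\varepsilon)$ of $W_z$. Omitting the variable for $w$ does not affect these estimates. So given $v\sim w$, it is within distance $O(\varepsilon)$ of $W_z+\sigma$. Now (ii) follows from (7), the definition of $\Gamma$ and $\Lambda$, and Lemma 3.

For (iii), $D_v$ has mean at least $K\sqrt\delta-2$ and variance at most $(1+o(1))\delta$, with or without the condition $v\sim w$. Chebyshev's inequality bounds $\Pr[y_v=-1]$ by $2/K^2$ in both cases. By (7), $\sqrt\delta\,\mathrm E[\Delta^\sigma]\ge p(1-4/K^2-O(\varepsilon))\ge0$. ∎

### 5.2 Proof of Theorem 12

Fix a constant $K\ge6$ and then a small constant $\rho>0$. We consider only phases $j$ with $k_j\le n'$. All martingales below are stopped at the first irregular step, which w.h.p. does not occur. By Lemma 14 (i) and Doob's inequality, the martingale parts of $f^+$ and $f^-$ are w.h.p. uniformly $o(1)$.

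At the start of phase $j$, write $f^\pm(k_j)=m_j\pm h_j$. Here $m_j$ is the common bias and $h_j$ is the actual echo. We have $h_0=0$ and $m_0=p\sum_vx_v/\sqrt\delta$. So $m_0$ has the sign of the initial majority, and w.h.p.
$$\sqrt{\delta/n}\,/\ln\delta\ \le\ |m_0|\ \le\ \sqrt{\delta/n}\,\ln\delta.\tag{8}$$
Let $\kappa$ be the first $j$ with $|m_j|>K$ or $|h_j|>1$, and let $\kappa=\infty$ if there is none.

**A linear recursion.** For $j<\kappa$, put
$$\lambda_j=\frac12\int_{-1}^1\Gamma'(h_j+sm_j)\,\mathrm ds.$$
Since $\Gamma$ is odd, $\frac12\sum_\tau\Gamma(m_j+\tau h_j)=\lambda_jm_j$. By Lemma 3, $\lambda_j\in[c_K,1]$ for a constant $c_K>0$. By regularity, replacing $\hat f^\tau(k)$ by $f^\tau(k_j)$ during phase $j$ changes $\Gamma$ by $O(\varepsilon)$ and $\Lambda$ by $o(1)$. Summing Lemma 14 (ii) over the phase gives
$$m_{j+1}=(1+\alpha_j\lambda_j\sqrt\delta)\,m_j+O(\alpha_j\varepsilon\sqrt\delta)+\xi_j,\tag{9}$$
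$$h_{j+1}=h_j+\alpha_j\big(\varphi(h_j+m_j)+\varphi(h_j-m_j)+o(1)\big)+\xi_j'.\tag{10}$$
Here $\xi_j$ and $\xi'_j$ are martingale differences with conditional variance $O(\alpha_j\delta/n)$.

Since $2\varphi\le0.8$, equation (10) shows that w.h.p. $|h_j|\le0.8+o(1)$ for all $j\le\kappa$. Thus $|m_\kappa|>K$ if $\kappa$ is finite.

**The initial majority dominates the noise.** Let $\Pi_j=\prod_{i<j}(1+\alpha_i\lambda_i\sqrt\delta)$. For $j\le\kappa$, equation (9) gives
$$\frac{m_j}{\Pi_j}=m_0+\sum_{i<j}\frac{O(\alpha_i\varepsilon\sqrt\delta)+\xi_i}{\Pi_{i+1}}.$$
Since $1/\Pi_i-1/\Pi_{i+1}=\alpha_i\lambda_i\sqrt\delta/\Pi_{i+1}$, we have $\sum_i\alpha_i\sqrt\delta/\Pi_{i+1}\le1/c_K$. So the error terms sum to $O(\varepsilon)$.

The factor $\Pi_{i+1}$ is known at the start of phase $i$. Hence the terms $\xi_i/\Pi_{i+1}$ with $i<\kappa$ sum to a martingale, and the same bound shows that its variance is $O(\sqrt\delta/n)$. By Doob's inequality, w.h.p. all $j\le\kappa$ satisfy
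$$|m_j/\Pi_j-m_0|\le O(\varepsilon)+\delta^{1/3}/\sqrt n.$$
Together with (8), this yields, for $j\le\kappa$,
$$|m_j|\le n^{-1/2+o(1)}\sqrt\delta\,\Pi_j,\qquad\text{and}\qquad m_j=(1+o(1))\,m_0\Pi_j\ \text{ if }\delta=\Omega(\ln^2n).\tag{11}$$

**A small bias grows at the predicted rate.** Suppose $j\le\kappa$ and $|m_i|\le\rho$ for all $i<j$. Comparing (10) with the recursion for $H_i$, the discrete Grönwall inequality gives $h_i=H_i+O(\rho)+o(1)$. Hence $\lambda_i=(1+O(\rho)+o(1))\,2\varphi(H_i)$ for $i<j$. By concavity, $\ln(1+ax)$ lies between $\ln(1+x)$ and $a\ln(1+x)$ for all $a,x>0$. Therefore
$$\ln(\sqrt\delta\,\Pi_j)=(1+O(\rho)+o(1))\ln A_j.\tag{12}$$

**Part (a).** Let $j_1$ be the first index with $|m_{j_1}|>\rho$, or $\infty$ if there is none. If it is finite, then (11) and (12) give $A_{j_1}>n^{1/2-\zeta}$, provided $\rho$ is small enough.

As $A_j$ increases in $j$, all phases with $A_j\le n^{1/2-\zeta}$ have $|m_j|\le\rho$. By Lemma 14 (ii), their agents $v\le n'$ satisfy $|\mathrm E[y_v\mid\mathcal F_{v-1}]|\le\rho+o(1)$. By Azuma's inequality, the sum in (a) is w.h.p. at most $(\rho+\beta+o(1))n$ in absolute value. Since $\beta$ and $\rho$ can be arbitrarily small, (a) follows.

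**Part (b).** Let $j$ be the first phase with $A_j\ge n^{1/2+\zeta}$. We may assume that it exists and that $k_j\le n'$, as otherwise at most $\beta n$ agents are concerned. Since $\ln A_j\le2\sqrt\delta$, we have $\delta=\Omega(\ln^2n)$.

We claim that $\kappa\le j$. Suppose not. Then $|m_j|\le K$, so $\sqrt\delta\,\Pi_j\le n^{1/2+o(1)}$ by (8) and (11). Let $i=\min\{j_1,j\}$. By (12),
$$A_i\le n^{1/2+O(\rho)+o(1)}.$$
By (11), $\Pi_j/\Pi_i\le(1+o(1))K/\rho$. As all $\lambda_l\ge c_K$, we get $A_j/A_i\le(\Pi_j/\Pi_i)^{1/c_K}=O(1)$. For small $\rho$, this contradicts $A_j\ge n^{1/2+\zeta}$.

Assume that the initial majority is $+1$. By (11), $m_\kappa>K$, so $f^\pm(k_\kappa)\ge K-1$. As long as both $f^\pm$ have stayed at least $K-2$ since step $k_\kappa$, regularity gives $\hat f^\pm\ge K-3$. Their drift is then non-negative by Lemma 14 (iii). Their martingale parts are $o(1)$, so they stay at least $K-2$ until step $n'$.

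Each agent $v$ with $k_\kappa<v\le n'$ thus takes type $-1$ with conditional probability at most $2/(K-3)^2$. By Azuma's inequality, w.h.p. at most $(2/(K-3)^2+\beta+o(1))n$ agents violate (b). Since $K$ can be arbitrarily large and $\beta$ arbitrarily small, (b) follows. ∎

### 5.3 Proof of Theorem 11

**Only the imbalance matters.** By a Chernoff bound and a union bound, w.h.p. every set $U\subseteq[n]$ sends $p|U|(n-|U|)+O(n\sqrt\delta)$ edges to its complement. With $\bar y=\frac1n\sum_vy_v$, we obtain, w.h.p.,
$$\mathrm{Mono}=\tfrac12+\tfrac12\bar y^2+o(1).\tag{13}$$

**No blind schedule is faster.** For $c=\infty$ the upper bound is trivial, so let $c<\infty$. Write $s_j=k_j/n$. The function $H$ is concave, and $x\mapsto x+2\alpha\varphi(x)$ is increasing for $\alpha\le1$. By induction, $H_j\ge H(s_j)$, and hence $2\varphi(H_j)\le H'(s_j)$.

Since $|H''|\le1$, phase $i$ contributes at most $\sqrt\delta\,(H(s_{i+1})-H(s_i)+\alpha_i^2)$ to $\ln A_j$. We use this bound when $\alpha_i\le\delta^{-1/4}$. There are at most $\delta^{1/4}$ other phases, and each contributes at most $\ln(1+\sqrt\delta)$. Thus
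$$\ln A_j\le\sqrt\delta\,H(s_j)+O(\delta^{1/4}\ln\delta)=\big(\sqrt c\,H(s_j)+o(1)\big)\ln n.$$

For $t<t_c$, we have $\sqrt c\,H(t)<1/2$. So for some $\zeta>0$, the phases covered by Theorem 12 (a) contain at least $tn$ agents. Letting $t\uparrow t_c$ gives $|\bar y|\le1-t_c+o(1)$ w.h.p.

**The sequential schedule attains the bound.** Here $\alpha_j=1/n$, so $H_j=H(j/n)+o(1)$. For fixed $t\in(0,1)$, we get $\ln A_{\lfloor tn\rfloor}=(1+o(1))\sqrt\delta\,H(t)$. So for every $t\in(t_c,1)$, Theorem 12 (b) covers all agents after the first $tn$. For every $t<t_c$, part (a) covers at least the first $tn$. Hence $|\bar y|=1-t_c+o(1)$ w.h.p.

Now (13) proves both claims. The statements in expectation follow because $\mathrm{Mono}$ is bounded. ∎

Theorem 12 also treats a constant number $k\ge2$ of equal phases. Let $\delta=n^\gamma$, where $0<\gamma<2/3$ and $1/\gamma$ is not an integer. Then $A_j=\Theta(\delta^{(j+1)/2})$, so $|\bar y|$ tends to $\max\{0,\,1-\lfloor1/\gamma\rfloor/k\}$ in probability. The threshold exponent is thus $1/k$. For two phases, it is the exponent $1/2$ in the degree assumption of [3].

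Finally, we combine the results for the two graph models.

**Corollary 15.** *Let $\delta=\omega(\ln^2n)$ and $\delta=o(n^{2/3})$, and let $B=\lceil2n(\ln n)/\sqrt\delta\,\rceil=o(n)$. With at most $B$ early movers, a position-dependent schedule achieves $\mathrm E[\mathrm{Mono}]=1/2+o(1)$ on random geometric graphs, and a blind schedule achieves $\mathrm E[\mathrm{Mono}]=1-o(1)$ on Erdős–Rényi graphs.*

*Proof.* The first claim is Theorem 4 (a). For the second, let $B$ agents move one by one and then all others together. We have $H_j=o(1)$ for $j\le B$. So the last phase satisfies $\ln A_B\ge(2\sqrt{2/\pi}-o(1))\ln n\ge\ln n$. Apply Theorem 12 (b) and (13). ∎
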